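# Analysis of Non-Reversible Walks with Several Copies of Each State

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sampler of Diaconis, Holmes and Neal uses two copies of each point of an $n$-point path. It converges in order $n$ steps in total variation, but even its best flip rate needs order $n\sqrt{\log n}$ steps in $\chi^2$ distance. We ask what further copies can achieve. Among all walks with $k$ copies that follow the same rule at every site, the best $\chi^2$ convergence time has order $n\sqrt{\log\cdots\log n}$, with exactly $\lfloor\log_2k\rfloor$ logarithms. For relative entropy there are twice as many logarithms. The constants do not depend on $k$, so order $2^{\log^*n}$ copies are necessary and sufficient for $\chi^2$ convergence in order $n$ steps. We also find the exact order on the $d$-dimensional torus for every $k>d$.

Keywords: Lifted Markov chain, $\chi^2$ distance, relative entropy, iterated logarithm.

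## 1 Introduction

A random walk can be made faster by letting it remember a direction. Diaconis, Holmes and Neal [6] showed this for the uniform distribution on a path. They replaced each point by a right-moving and a left-moving copy, and reduced the total variation convergence time from order $n^2$ to order $n$. Chen, Lovász and Pak [5] developed this device into the theory of lifted chains.

In $\chi^2$ distance the gain is smaller. A walk that seldom turns leaves a spike of probability at the point it would reach by never turning, and a walk that often turns is diffusive. The best compromise, found in [6], takes order $n\sqrt{\log n}$ steps. Remembering a direction takes one bit, so it is natural to ask how much a second or third bit would help.

We answer this question for walks whose rule does not depend on position. No such walk with two or three copies improves on $n\sqrt{\log n}$. With four to seven copies the best order is $n\sqrt{\log\log n}$, and each further bit adds one more logarithm. In $d$ dimensions, each logarithm multiplies the number of copies needed by $d+1$, and intermediate numbers of copies give fractional powers.

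Section 2 defines the walks and states the results. Section 3 proves the lower bounds, and Section 4 constructs walks that attain them. We then discuss related work, including a suggestion in [6] about holding probabilities that turns out to be false, and finish with the limitations of the results.

## 2 Walks with $k$ copies of each state

### 2.1 Homogeneous lifts

Let $\mathcal S$ be a finite set of *copies*, and let $\mathcal N=\{0,\pm e_1,\ldots,\pm e_d\}$. A *homogeneous lift* of the torus $\mathbb Z_n^d$ is a Markov chain on $\mathbb Z_n^d\times\mathcal S$ that moves

$$(x,s)\longrightarrow(x+e,s')\quad\text{with probability }q(s;e,s'),\qquad e\in\mathcal N. \tag{2.1}$$

The probabilities $q$ may depend on $n$ in any way, but not on $x$.

On the path $\{1,\ldots,n\}$ the ends act as mirrors. We require an involution $s\mapsto\bar s$ with $q(s;e,s')=q(\bar s;-e,\bar s')$, run (2.1) on $\mathbb Z_{2n}\times\mathcal S$, and identify $(x,s)$ with $(1-x,\bar s)$. This folding gives a chain on $\{1,\ldots,n\}\times\mathcal S$. The walk of [6] is the case $\mathcal S=\{\pm1\}$, $\bar s=-s$, in which one moves by $s$ and then negates $s$ with a fixed probability.

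We consider irreducible lifts. By translation invariance, the stationary distribution $\pi$ gives the position a uniform distribution. We use the $\chi^2$ distance, the uniform distance and the relative entropy:

$$\chi^2(\mu)=\sum\frac{(\mu-\pi)^2}{\pi},\qquad \Big\|\frac\mu\pi-1\Big\|_\infty,\qquad \mathrm{Ent}(\mu)=\sum\mu\log\frac\mu\pi .$$

For each distance, the *convergence time* is the least $\ell\ge1$ such that the distance after $\ell$ steps is at most $1/2$ from every starting state. Let $t(n,k)$ be the least convergence time of a homogeneous lift with at most $k$ copies.

### 2.2 The best possible convergence times

Put $L_0(x)=x$ and $L_{i+1}(x)=\max(1,\log L_i(x))$. Let $\log^*n$ be the least $i$ with $L_i(n)=1$.

**Theorem 1** *Let $n,k\ge2$ and $j=\lfloor\log_2k\rfloor$. On the path and on the cycle,*

$$t(n,k)\asymp\begin{cases}n\sqrt{L_j(n)}&\text{for the $\chi^2$ and uniform distances,}\\[2pt] n\sqrt{L_{2j}(n)}&\text{for relative entropy.}\end{cases}$$

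*The implied constants are absolute.*

To treat the distances together, put $\kappa=1$ and $\Phi(x)=e^x$ for the first two, and $\kappa=2$ and $\Phi(x)=e^{e^x}$ for entropy. For $x,y\ge1$, the inequalities $x\le\Phi(y)$ and $L_\kappa(x)\le y$ are equivalent.

**Theorem 2** *Let $n\ge2$ and $k\ge d+1$. Define integers $j\ge1$ and $1\le m\le d$ by $m(d+1)^j\le k<(m+1)(d+1)^j$, and put*

$$\Lambda=L_{\kappa j}(n),\qquad\Lambda'=L_{\kappa(j+1)}(n),\qquad R=\big(\Lambda^{d+1-m}\,\Lambda'^{\,m-1}\big)^{1/(2d)}. \tag{2.2}$$

*Then $t(n,k)\asymp Rn$ on $\mathbb Z_n^d$, with constants depending only on $d$.*

For example, in two dimensions the best $\chi^2$ times are as follows.

| Copies | Order of $t(n,k)$ |
|---|---|
| 3 to 5 | $n(\log n)^{1/2}$ |
| 6 to 8 | $n(\log n\cdot\log\log n)^{1/4}$ |
| 9 to 17 | $n(\log\log n)^{1/2}$ |

**Corollary** *For each sufficiently large constant $a$, the least $k$ with $t(n,k)\le an$ has order $(d+1)^{(\log^*n)/\kappa}$. The constants depend only on $a$ and $d$.*

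**Proof:** If $\kappa j\ge\log^*n$, then $R=1$. Conversely, suppose $t(n,k)\le an$, and increase $k$ to $d+1$ if necessary. Then $\Lambda'\le R^2$ is bounded, so $\log^*n\le\kappa j+O(1)$. ◇

Theorems 1 and 2 follow from Theorems 3 and 4 below. Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

### 2.3 Why a logarithm costs a doubling

Here is an informal explanation, which is not used in the proofs. A walk of $Tn$ steps that turns about $y$ times spreads over a distance $Tn/\sqrt y$. To cover the path it needs $T\gtrsim\sqrt y$. With probability about $e^{-y}$ it never turns, and this leaves a spike in the density. The $\chi^2$ distance is small only if $e^y$ is at least a power of the height of the spike. With one bit, this forces $y\gtrsim\log n$.

Now give the walk two direction bits and let each control some of the steps. A bit that turns $\log n$ times blurs the spike to width $n/\sqrt{\log n}$, leaving height about $\sqrt{\log n}$. The other bit then needs to turn only $\log\log n$ times. The blurring must work for both values of the slow bit, which doubles the number of copies. Entropy charges only the logarithm of the height of a spike, so each bit gains two logarithms there.

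## 3 Lower bounds for all homogeneous lifts

The lower bound holds even if only the position is required to converge.

**Theorem 3** *Use the notation of Theorem 2, and take a homogeneous lift with at most $k$ copies of the torus, or of the path if $d=1$. Let $\ell\ge2$. Suppose that from every starting state the position after $\ell$ steps is within $1/2$ of uniform, in $\chi^2$ distance if $\kappa=1$ or in relative entropy if $\kappa=2$. Then $\ell\ge cRn$.*

None of the three distances increases with time or on taking marginals, and $\chi^2$ is at most the square of the uniform distance. So Theorem 3 gives all the lower bounds in Theorems 1 and 2.

We prove it through five lemmas. They show that any set of copies in which the chain stays for a long time contains $d+1$ disjoint sets of the same kind, on a shorter time scale.

Write $T=\ell/n$. Let $S_t$ be the copy at time $t$, and let $Y_t\in\mathbb Z^d$ be the sum of the first $t$ increments, both taken before any folding. For a fixed starting site, the position is a function of $Y_t$.

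Suppose $P_s\{Y_\ell\in\Gamma\}\ge p$. Then some set of positions has probability at least $p$ and uniform measure $u\le|\Gamma|/n^d$. Cauchy–Schwarz gives $p^2\le(1+\chi^2)u$. Passing to the indicator of the set gives $p\log(1/u)\le\mathrm{Ent}+\log2$. Hence

$$n^d\le 2p^{-2}\,|\Gamma|\quad(\kappa=1),\qquad\qquad n^d\le e^{2/p}\,|\Gamma|\quad(\kappa=2). \tag{3.1}$$

Taking $\Gamma=\{-\ell,\ldots,\ell\}^d$ shows that $T\ge c$.

### 3.1 Lifetimes of sets of copies

At each transition, independently with probability $1/\ell$, we kill the copy by sending it to a cemetery state outside $\mathcal S$. This does not alter $Y$. For $A\subseteq\mathcal S$, let $\sigma_A$ be the first time that the killed chain is outside $A$. The *lifetime* of $A$ is

$$\tau(A)=\max_{s\in A}E_s\sigma_A,\qquad\tau(\emptyset)=0.$$

Thus $\tau(\mathcal S)=\ell$. Functions on $A$ are extended by zero to all other states.

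For nonempty $A$, let $\tau_r(A)$ be the maximum of $\min_i\tau(A_i)$ over disjoint nonempty subsets $A_1,\ldots,A_r$ of $A$. If $|A|<r$, put $\tau_r(A)=1$. Define

$$y_r(A)=\ell/\tau_r(A),\qquad\text{so that}\qquad 1\le y_1(A)\le y_2(A)\le\cdots\le\ell .$$

The first lemma says that a set either splits cheaply or can hold the chain for the whole run.

**Lemma 1** *Let $C_1=12^{d+1}$ and let $A$ be nonempty. Either $y_{d+1}(A)\le C_1y_1(A)$, or there is an $s\in A$ with $P_s\{\sigma_A>\ell\}\ge e^{-C_1y_1(A)}$.*

**Proof:** If $\tau(A)\le12^d$, the first alternative holds, so assume $\tau(A)>12^d$.

Suppose that every $B\subseteq A$ with $\tau(B)\ge12^{-d}\tau(A)$ has $\tau_2(B)\ge\tau(B)/12$. Choose two disjoint subsets of $A$ attaining $\tau_2(A)$, set one aside, and repeat inside the other. After $d$ rounds we have $d+1$ disjoint sets with lifetimes at least $12^{-d}\tau(A)$. This gives the first alternative.

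Otherwise some $B\subseteq A$ has lifetime $\tau\ge12^{-d}\tau(A)$ and $\tau_2(B)<\tau/12$. Put $b=\lceil\tau_2(B)\rceil\le\tau/6$ and $u(s)=E_s\sigma_B$. Let $a$ be the largest value of $u$ on $B$ for which the set $U=\{s\in B:u(s)\ge a\}$ has lifetime greater than $b$.

By the choice of $a$, we have $\tau(\{u>a\})\le b$. By the choice of $b$, we have $\tau(B\setminus U)\le b$. Starting at a maximum of $u$ and waiting to leave $\{u>a\}$ gives $\tau\le b+a$.

Start at $s\in U$, and let $\rho$ be the first time $t\ge b$ with $S_t\in U$. Since $\tau(B\setminus U)\le b$, we have $E_s(\rho\wedge\sigma_B)\le2b$. Therefore

$$\tau-b\le u(s)\le2b+\tau P_s\{\rho<\sigma_B\},$$

and so $P_s\{\rho<\sigma_B\}\ge1-3b/\tau\ge e^{-6b/\tau}$. Applying this $\lceil\ell/b\rceil\le2\ell/b$ times gives $P_s\{\sigma_B>\ell\}\ge e^{-12\ell/\tau}$. This implies the second alternative. ◇

The next lemma produces disjoint long-lived sets from slowly varying functions. The idea of using the functions as coordinates and then localising comes from higher-order Cheeger inequalities [15]. Here we work in the supremum norm, so that neither reversibility nor the number of copies enters.

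**Lemma 2** *Let $\mathcal V$ be an $r$-dimensional space of real functions on $A$. Suppose that $|E_sf(S_1)-f(s)|\le\epsilon\|f\|_\infty$ for all $f\in\mathcal V$ and $s\in A$. Then $\tau_r(A)\ge1/(64r^3\epsilon)$.*

**Proof:** Fix a basis of $\mathcal V$, and choose $s_1,\ldots,s_r\in A$ to maximise the absolute determinant of its values. Let $f_1,\ldots,f_r$ be the basis with $f_a(s_b)=\delta_{ab}$. By Cramer's rule, $\|f_a\|_\infty=1$. So $F=(f_1,\ldots,f_r)$ satisfies $F(s_b)=e_b$ and $|F|^2\le r$.

We choose points $p_a=F(t_a)$, with $t_a\in A$, for $a=1,\ldots,r$ in turn. Take a unit vector $u$ orthogonal to $p_1,\ldots,p_{a-1}$, signed so that some coordinate $u_b$ is at least $r^{-1/2}$. Let $t_a$ maximise $|F(s)+r^{3/2}u|$ over $A$. Comparison with $s_b$ gives

$$|p_a|^2+2r^{3/2}\,u\cdot p_a\ge1+2r. \tag{3.2}$$

Hence $u\cdot p_a\ge1/(2\sqrt r)$, so $p_a$ is at least this far from $0$ and from the earlier points. The sets

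$$A_a=\{s\in A:|F(s)-p_a|<1/(4\sqrt r)\}$$

are therefore disjoint.

Fix $a$ and its vector $u$. Put $g=(p_a+r^{3/2}u)\cdot F$, so that $g\in\mathcal V$ and $\|g\|_\infty\le2r^2$. By (3.2), $t_a$ is still a maximiser if we include the states outside $A$, where $F=0$. Expanding $|F(s)+r^{3/2}u|^2\le|p_a+r^{3/2}u|^2$ gives, for every state $s$,

$$g(t_a)-g(s)\ge\tfrac12|F(s)-p_a|^2.$$

Thus, for the chain started at $t_a$, the function $g$ has fallen by at least $1/(32r)$ at time $\sigma_{A_a}$. Its expected change in one step is at most $2r^2\epsilon$ in absolute value. Optional stopping gives $1/(32r)\le2r^2\epsilon\,\tau(A_a)$. ◇

### 3.2 How far the walk can spread

We use the familiar method of correcting an additive functional to a martingale and applying Azuma's inequality; see [11]. Fix a nonempty $A$ and write $\sigma=\sigma_A$. For $w\in\mathbb R^d$ and $v\in\mathbb R$, define

$$\psi_{w,v}(s)=E_s[\,w\cdot Y_\sigma-v\sigma\,].$$

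**Lemma 3** *There are an orthonormal basis $w_1,\ldots,w_d$ of $\mathbb R^d$ and numbers $|v_r|\le2$ such that $\|\psi_{w_r,v_r}\|_\infty\le C\tau_{r+1}(A)$ for $1\le r\le d$.*

**Proof:** It is enough to find a suitable unit vector $w_r$ in any given $r$-dimensional subspace $\mathcal W$. We can then choose $w_d,w_{d-1},\ldots,w_1$ in turn, each orthogonal to those already chosen.

Let $\eta$ be the minimum of $\|\psi_{w,v}\|_\infty$ over $w\in\mathcal W$ and $v\in\mathbb R$ with $|w|+|v|=1$. Conditioning on the first step gives

$$|E_s\psi_{w,v}(S_1)-\psi_{w,v}(s)|\le|w|+|v|\qquad(s\in A).$$

If $\eta>0$, the functions $\psi_{w,v}$ with $w\in\mathcal W$ form a space of dimension $r+1$, and Lemma 2 applies with $\epsilon=1/\eta$. In all cases, then, $\eta\le C\tau_{r+1}(A)$.

If a minimising pair has $|w|\ge1/3$, divide it by $|w|$. Otherwise $|v|-|w|\ge1/3$, so $|\psi_{w,v}(s)|\ge E_s\sigma/3$ and $\tau(A)\le3\eta$. In that case any unit vector of $\mathcal W$ will do, with $v_r=0$. ◇

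The following inequality is the main step. It says that the walk must fill enough volume even while its copy stays in $A$.

**Lemma 4** *For every nonempty $A\subseteq\mathcal S$,*

$$\prod_{r=2}^{d+1}y_r(A)\le T^{2d}\,\Phi\big(Cy_1(A)\big). \tag{3.3}$$

**Proof:** Write $y_r=y_r(A)$. In the first case of Lemma 1 the product is at most $(C_1y_1)^d$, and (3.3) follows from $T\ge c$. In the second case, start at the state $s$ given by that lemma.

For each $r$, put $\psi_r=\psi_{w_r,v_r}$. The process

$$W_t=w_r\cdot Y_{t\wedge\sigma}-v_r(t\wedge\sigma)+\psi_r(S_{t\wedge\sigma})$$

is a martingale. Let $b=\lceil\tau_{r+1}(A)\rceil$. In any $b$ steps $W$ changes by at most $3b+2\|\psi_r\|_\infty\le Cb$. Azuma's inequality, applied at the times $0,b,2b,\ldots$ and $\ell$, gives

$$P_s\{|W_\ell-W_0|>x\}\le2\exp\big(-x^2/(Cb\ell)\big).$$

Take $x=x_r=C_2\,\ell\sqrt{y_1/y_{r+1}}$. For a large constant $C_2$, this probability is at most $e^{-C_1y_1}/(2d)$. We also have $x_r\ge C_2\tau_{r+1}(A)\ge\max(1,2\|\psi_r\|_\infty)$.

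Remove these $d$ exceptional events from $\{\sigma>\ell\}$. With probability at least $\frac12e^{-C_1y_1}$, we then have

$$|w_r\cdot Y_\ell-v_r\ell|\le2x_r\qquad\text{for }1\le r\le d.$$

This box contains at most $C\prod_r x_r$ lattice points. By (3.1),

$$n^d\le\Phi(Cy_1)\cdot C\ell^d\,y_1^{d/2}\prod_{r=2}^{d+1}y_r^{-1/2}.$$

Squaring and enlarging $C$ gives (3.3). ◇

### 3.3 Counting the copies

**Lemma 5** *Suppose $T^2\le\Lambda$. If $0<|A|<r(d+1)^j$, then $y_r(A)\ge c\Lambda$.*

**Proof:** If $|A|<r$, then $y_r(A)=\ell\ge cn\ge c\Lambda$. Otherwise, among any $r$ disjoint subsets of $A$, one has fewer than $(d+1)^j$ elements. So it is enough to treat $r=1$.

Let $C$ be the constant in (3.3). Choose $D\ge1$, depending only on $d$, so large that $D\ell\ge n$ and

$$D\big(\Lambda^d\,\Phi(Cy)+\log\Lambda\big)\le\Phi\big(D(y+\log\Lambda)\big)\qquad\text{for all }y,\Lambda\ge1 .$$

Put $\zeta(B)=D(y_1(B)+\log\Lambda)$. By Lemma 4, every nonempty $B$ satisfies

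$$D\big(y_{d+1}(B)+\log\Lambda\big)\le\Phi(\zeta(B)).$$

If $\Phi(\zeta(B))<n$, this gives $y_{d+1}(B)<\ell$. Then $B$ contains $d+1$ disjoint nonempty sets $B'$, each with $\zeta(B')\le\Phi(\zeta(B))$.

If the $j$th iterate of $\Phi$ at $\zeta(A)$ were less than $n$, we could repeat this for $j$ generations and find $(d+1)^j$ disjoint nonempty subsets of $A$. That is impossible, so $\zeta(A)\ge L_{\kappa j}(n)=\Lambda$. Hence

$$y_1(A)\ge\max(1,\ \Lambda/D-\log\Lambda)\ge c\Lambda.$$

◇

**Proof of Theorem 3:** We may assume $T\le R$, so that $T^2\le\Lambda$. Lemma 5 gives

$$y_r(\mathcal S)\ge c\Lambda\qquad\text{for }m+1\le r\le d+1. \tag{3.4}$$

We claim also that

$$y_r(\mathcal S)\ge c\Lambda'\qquad\text{for }2\le r\le m. \tag{3.5}$$

It is enough to prove this for $r=2$, assuming $m\ge2$. It is clear if $|\mathcal S|=1$. Otherwise there is a nonempty $A$ with $y_1(A)\le y_2(\mathcal S)$ and $|A|\le k/2<m(d+1)^j$. Lemma 5 gives $y_r(A)\ge c\Lambda$ for $m\le r\le d+1$. Lemma 4 and $T\le R$ then give

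$$c\,\Lambda^{d+2-m}\le\Lambda^{d+1-m}\Lambda'^{\,m-1}\,\Phi\big(Cy_2(\mathcal S)\big).$$

Since $\Lambda'\le\max(1,\log\Lambda)$, it follows that $\Phi(Cy_2(\mathcal S))\ge c\sqrt\Lambda$. After enlarging $C$ we have $\Phi(Cy_2(\mathcal S))\ge\Lambda$. Thus $Cy_2(\mathcal S)\ge L_\kappa(\Lambda)=\Lambda'$, which proves (3.5).

Finally, apply Lemma 4 to $\mathcal S$, for which $y_1=1$. By (3.4) and (3.5), $T^{2d}\ge c\Lambda^{d+1-m}\Lambda'^{\,m-1}=cR^{2d}$. ◇

## 4 A walk that attains the bound

**Theorem 4** *In the notation of Theorem 2, there is a homogeneous lift of $\mathbb Z_n^d$ with at most $m(d+1)^j$ copies and convergence time at most $CRn$. Here the distance is the uniform distance if $\kappa=1$ and relative entropy if $\kappa=2$. For $d=1$ the same holds on the path.*

### 4.1 The construction

Let $j^*$ be the least positive integer with $L_{\kappa j^*}(n)=1$. If $j>j^*$, then $R=1$, and replacing $j$ by $j^*$ does not change $R$. So assume $j\le j^*$. Put

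$$b_i=L_{\kappa(j+1-i)}(n),\qquad0\le i\le j+1.$$

This sequence is non-decreasing, with $b_0=\Lambda'$, $b_1=\Lambda$, $b_j\le L_1(n)$ and $b_{j+1}=n$. We always have $b_{i+1}\le\Phi(b_i)$. Equality holds for $i\ge2$, since then $b_i>1$. In particular,

$$b_i\ge c\,16^i. \tag{4.1}$$

For $0\le i\le j$, put $p_i=2^{-i-2}$ and $M_i=1+\lceil p_iRn/b_i\rceil\ge2$. By (4.1), $p_i\ge cb_i^{-1/4}$. Hence $p_iRn/b_i\ge cnL_1(n)^{-5/4}\ge c$, and so

$$p_iRn/b_i\le M_i\le Cp_iRn/b_i. \tag{4.2}$$

Fix vectors $u_1,\ldots,u_d\in\mathbb R^d$ with $\|u_a\|_1\le1/d$ and

$$\prod_{a=1}^d|u_a\cdot h|\ge c\qquad\text{for all }h\in\mathbb Z^d\setminus\{0\}. \tag{4.3}$$

The existence of such vectors is classical; they underlie Frolov's cubature rules [9]. Take a totally real number field of degree $d$, and let $u_a$ list the images of an integral basis under the $a$th embedding. The product in (4.3) is then the absolute norm of a nonzero algebraic integer, so it is at least 1. Now rescale.

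A copy is a list of counters $z=(z_0,\ldots,z_j)$, with $z_0\in\{0,\ldots,m-1\}$ and the others in $\{0,\ldots,d\}$. Put $v(0)=-e_1$ and $v(a)=e_a$ for $1\le a\le d$.

**Transitions for the multi-level walk:**

1. Choose level $i\in\{0,\ldots,j\}$ with probability $p_i$. Choose level $j+1$ with the remaining probability, which exceeds $1/2$.

2. Move according to the chosen level.
   - At level 0, take a random step in $\mathcal N$ with mean $u_1+\cdots+u_{z_0}$. If $z_0=0$, this step is zero.
   - At level $i$ with $1\le i\le j$, move by $v(z_i)$.
   - At level $j+1$, stay put with probability $1/2$, and otherwise take a uniformly chosen nonzero step in $\mathcal N$.

3. If $i\le j$, then with probability $1/M_i$ advance $z_i$ cyclically by one. Call this a *switch*.

The chain is irreducible and doubly stochastic, and it has $k_0=m(d+1)^j$ copies. In one dimension the counters $z_1,\ldots,z_j$ are direction bits with different flip rates. The walk then resembles the fiber algorithm of [6], with the same line used $j$ times.

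### 4.2 Good stretches

Run the chain from any state for $\ell=\lceil\gamma Rn\rceil$ steps, where $\gamma\ge1$ will be a large constant. Let $(X,Z)$ be the final state, and let $N_i$ be the number of calls to level $i$. By (4.2),

$$\ell p_i/M_i\ge c\gamma b_i\qquad(0\le i\le j). \tag{4.4}$$

For $i\le j$, divide the successive calls to level $i$ into *blocks* of $M_i$ calls. Group the blocks into *stretches* of $d+1$ blocks. A completed stretch is *good* if each of its blocks contains exactly one switch. Let $G_i$ be the number of good stretches at level $i$, and put $G_{j+1}=N_{j+1}$.

**Lemma 6** *Let $\beta\ge1$. If $\gamma$ is large enough in terms of $\beta$ and $d$, then $P\{G_i<\beta b_i\}\le e^{-\beta b_i}$ for $0\le i\le j+1$.*

**Proof:** Let $i\le j$. By Chernoff's bound and (4.4), we have $N_i\ge\ell p_i/2$ except with probability $e^{-c\gamma b_i}$. For large $\gamma$ there are then at least $c\gamma b_i$ completed stretches. Given the sequence of levels, these are good independently, each with probability

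$$(1-1/M_i)^{(M_i-1)(d+1)}\ge e^{-d-1}.$$

A second use of Chernoff's bound gives the claim. The case $i=j+1$ follows directly from that bound, since $G_{j+1}$ is binomial with mean at least $\gamma n/2$. ◇

**Lemma 7** *As $\gamma\to\infty$, $\max_z|k_0P\{Z=z\}-1|\to0$, uniformly in $n$, $j$, $m$ and the starting state. If an event $\mathcal B$ is determined by the sequence of levels and the switches of at most two levels, then*

$$k_0P\{Z=z,\ \mathcal B\}\le C\,P(\mathcal B)^{1/2}.$$

**Proof:** Given the sequence of levels, the counters are independent, and counter $i$ has advanced a Binomial$(N_i,1/M_i)$ number of times. Fourier inversion on its cycle shows that its density with respect to the uniform distribution differs from 1 by at most $\eta_i=d(1-c/M_i)^{N_i}$.

For any set $I\subseteq\{0,\ldots,j\}$, the multinomial generating function and (4.4) give

$$E\prod_{i\in I}(1-c/M_i)^{N_i}=\Big(1-\sum_{i\in I}cp_i/M_i\Big)^\ell\le\prod_{i\in I}e^{-c\gamma b_i}.$$

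Put $V=\prod_i(1+\eta_i)$. Use $(1+\eta_i)^2\le1+(d+2)\eta_i$ and expand the product to get

$$EV\le EV^2\le\prod_i\big(1+Ce^{-c\gamma b_i}\big).$$

By (4.1), the right side is bounded and tends to 1 uniformly. The first claim follows from $|k_0P\{Z=z\}-1|\le EV-1$.

For the second claim, drop the conditions on the two counters involved, at the cost of a factor $(d+1)^2$. Conditional independence gives the bound $(d+1)^2E[V1_{\mathcal B}]$. Now apply Cauchy–Schwarz. ◇

### 4.3 Bounds on the Fourier coefficients

Let $\mathcal F$ record the sequence of levels, which stretches are good, and all switches outside good stretches. It determines $Z$ and every $G_i$. Given $\mathcal F$, the switch times in the blocks of good stretches are independent and uniform within their blocks. The direct proof in [6, Section 3.1] uses a uniformly placed switch in a similar way.

For $h\in\mathbb Z^d\cap(-n/2,n/2]^d$, put

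$$\xi=2\pi h/n,\qquad H=\|h\|_\infty,\qquad\varphi(h)=E\big[e^{\mathrm i\,\xi\cdot X}\mid\mathcal F\big].$$

Divide the nonzero frequencies into zones:

- Zone 0: $1\le H<b_1$ and $H\le n/4$.
- Zone $i$, for $1\le i\le j$: $b_i\le H<b_{i+1}$ and $H\le n/4$.
- Zone $j+1$: $H>n/4$.

Every Zone $i$ has at most $(3\Phi(b_i))^d$ elements. Let $\mathcal B_i=\{G_i<\beta b_i\}$ for $i\ge1$, and let $\mathcal B_0=\{G_0<\beta b_0\}\cup\mathcal B_1$.

**Lemma 8** *There are non-random numbers $\epsilon_i$ such that $\sum_{h\in\mathrm{Zone}\ i}|\varphi(h)|\le\epsilon_i$ outside $\mathcal B_i$, and*

$$\sum_i\epsilon_i\le\epsilon(\beta)+\delta.$$

*Here $\epsilon(\beta)$ depends only on $\beta$ and $d$, and tends to $0$ as $\beta\to\infty$. The term $\delta$ is zero if $m=1$, and is at most $C\gamma L_1(n)^{d+3}/n$ otherwise.*

**Proof:** For $M\ge2$ and $|\alpha|\le\pi$,

$$\Big|\frac1M\sum_{r=1}^Me^{\mathrm ir\alpha}\Big|^2\le\frac1{1+cM^2\alpha^2}. \tag{4.5}$$

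Indeed, the modulus is at most $\pi/(M|\alpha|)$. For $M|\alpha|\le2\pi$ it is also at most $1-(M^2-1)\alpha^2/(4\pi^2)$, by the product formula for the sine.

Given $\mathcal F$, the levels contribute independently to $X$. So $|\varphi|=\prod_i|\varphi_i|$, where $\varphi_i$ is the conditional characteristic function of the displacement made at level $i$.

*Zones $1$ to $j$.* Let $1\le i\le j$ and $H\le n/4$. A block in which the counter switches from $a-1$ to $a$ at call $U$ contributes $U(v(a-1)-v(a))$ plus a constant. A good stretch contains one such block for each $a$ modulo $d+1$. These differences span $\mathbb R^d$, and their inner products with $\xi$ lie in $[-\pi,\pi]$. So (4.5) gives

$$|\varphi_i|^2\le(1+cM_i^2|\xi|^2)^{-G_i}.$$

We now use (4.2) and the inequality $(1+x/b)^b\ge1+x$, valid for $b\ge1$ and $x\ge0$. Outside $\mathcal B_i$ they give

$$|\varphi_i(h)|^2\le\big(1+cp_i^2R^2|h|^2/b_i\big)^{-\beta}\qquad(H\le n/4). \tag{4.6}$$

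In Zone $i$ we have $p_i^2H^2/b_i\ge cH^2b_i^{-3/2}\ge c\sqrt H$. Hence

$$|\varphi(h)|\le(1+c\sqrt H)^{-\beta/2}. \tag{4.7}$$

*Zone $j+1$.* A step at level $j+1$ has characteristic function between $0$ and $1-c|\xi|^2$. Outside $\mathcal B_{j+1}$ we therefore have

$$|\varphi|^2\le(1+cH^2/n^2)^{-\beta n}\le(1+cH^2/n)^{-\beta}.$$

Since $H>n/4$, (4.7) holds here too. The sum of the right side of (4.7) over all of $\mathbb Z^d\setminus\{0\}$ tends to 0 as $\beta\to\infty$.

*Zone 0.* Here we use levels 0 and 1 together. Given all switch times, the steps at level 0 are independent. Replacing each step by its mean changes its characteristic function by at most $|\xi|^2$, and so changes $\varphi_0$ by at most $\ell|\xi|^2$. Summed over Zone 0, the error is

$$\delta\le C\gamma R\Lambda^{d+2}/n\le C\gamma L_1(n)^{d+3}/n.$$

There is no error if $m=1$.

After this replacement, each good stretch at level 0 contains a block contributing $-Uu_a$ plus a constant, for every $1\le a<m$. The argument for (4.6) gives, outside $\mathcal B_0$,

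$$|\varphi_0(h)|^2\le\Big(1+\frac{cR^2}{\Lambda'}\sum_{a<m}(u_a\cdot h)^2\Big)^{-\beta}.$$

Put $\lambda_a=R/\sqrt{\Lambda'}$ for $a<m$ and $\lambda_a=R/\sqrt\Lambda$ for $a\ge m$. Let $x(h)=(\lambda_a\,u_a\cdot h)_{a=1}^d$. Combining the last bound with (4.6) for $i=1$ gives

$$|\varphi_0(h)\varphi_1(h)|\le\big(1+c|x(h)|^2\big)^{-\beta/2}.$$

By the definition of $R$, we have $\prod_a\lambda_a=1$. So (4.3) and the arithmetic–geometric mean inequality give $|x(h)|\ge c$ for every nonzero $h\in\mathbb Z^d$. Since $x$ is linear, the points $x(h)$ are at least $c$ apart. A packing argument in dyadic shells now bounds the sum over Zone 0 by

$$\delta+C\sum_{r\ge0}2^{rd}(1+c4^r)^{-\beta/2}.$$

The series tends to 0 as $\beta\to\infty$. ◇

**Proof of Theorem 4:** By Lemma 6, $P(\mathcal B_i)\le2e^{-\beta b_i}$.

First let $\kappa=1$. Fourier inversion and Lemmas 7 and 8 give

$$\big|k_0n^dP\{X=x,Z=z\}-1\big|\le\big|k_0P\{Z=z\}-1\big|+C\sum_i\epsilon_i+C\sum_i(3e^{b_i})^de^{-\beta b_i/2}.$$

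Now let $\kappa=2$. By the chain rule and convexity, the relative entropy of $(X,Z)$ is at most that of $Z$ plus the expected relative entropy of $X$ given $\mathcal F$. Relative entropy is at most $\log(1+\chi^2)$, and the conditional $\chi^2$ distance is $\sum_{h\ne0}|\varphi(h)|^2$. The function $\log(1+x)$ is subadditive, and $\log(1+(3\Phi(b_i))^d)\le Ce^{b_i}$. Hence

$$\mathrm{Ent}\le\max_z\big|k_0P\{Z=z\}-1\big|+\sum_i\epsilon_i+C\sum_ie^{b_i}e^{-\beta b_i}.$$

In both cases, (4.1) shows that the last sum tends to 0 as $\beta\to\infty$, uniformly in $n$ and $j$. Choose $\beta$ and then $\gamma$, depending only on $d$, so that the bound is at most $1/4+C\delta$.

This proves the result for the torus if $m=1$, or if $n$ exceeds some $n_0(d)$. For $n\le n_0(d)$, use the walk with $m=1$. This changes $R$ by a bounded factor.

For the path, we have $d=m=1$, and reversing all the direction bits is an involution of the kind required in Section 2.1. Build the walk on $\mathbb Z_{2n}$ and fold it. Folding increases none of the distances, and $L_i(2n)\le2L_i(n)$. ◇

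## 5 Relationships to other work

### 5.1 Holding does not give order $n$

Section 4.2 of the report [6] suggests, from preliminary computations, that a holding probability of $1/2$ reduces the $\chi^2$ convergence time to order $n$. The chain proposed there lives on $\mathbb Z_{2n}$. It holds with probability $1/2$, changes sign with probability $1/(2n)$, and otherwise adds 1. This is a homogeneous lift of the path with two copies, so Theorem 1 rules out the suggestion, for any holding probability and flip rate.

For this particular chain there is also a direct argument. Given that no sign change occurs, the displacement is binomial, and it lies within $\sqrt\ell$ of its mean with probability at least $3/4$. By Cauchy–Schwarz,

$$1+\chi^2\ge\frac9{16}\Big(1-\frac1{2n}\Big)^{2\ell}\frac{2n}{2\sqrt\ell+1}.$$

This tends to infinity for $\ell\le an\log n$ with any fixed $a<1/2$. After $n$ steps each state in the smoothed spike contributes order 1, as observed in [6], but there are order $\sqrt n$ such states.

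### 5.2 Other results on lifting

The general lower bounds for lifts in [5, 2] come from conductance or diameter, and give only order $n$ on the torus. Jung, Shah and Shin [14] study the size of lifts, but allow polylogarithmic factors in the time. Gade and Overton [10] optimise the asymptotic rate of the two-copy walk, and Hildebrand and Lange [13] analyse it for unimodal distributions.

Eberle and Lörler [8] proved a conjecture of Diaconis and Miclo [7], that the persistent walk on $\mathbb Z_n^d$ has $L^2$ relaxation time of order $n$. From a point mass this yields a $\chi^2$ bound of order $n\log n$. Theorem 2 shows that no homogeneous lift with $2d$ copies can reduce that time below order $n\sqrt{\log n}$.

The closest earlier result is thus Theorem 3 of [6], which optimises over a one-parameter family with two copies. We know of no earlier homogeneous lift with boundedly many copies that improves on it, and no earlier superlinear lower bound for all such lifts.

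The use of badly approximable directions to spread a walk evenly is not new; see Hensley and Su [12] and Boczkowski, Peres and Sousi [3]. We need it only when $m\ge2$.

## 6 Scope and limitations

The results show that no fixed number of copies lets a homogeneous walk converge in linear time in $\chi^2$ distance or entropy, although two copies do so in total variation. The improvements from extra copies are asymptotic. We have not tried to make the constants small, and we claim no gain at practical values of $n$.

Theorem 2 leaves out $k\le d$. In that range $y_{d+1}(\mathcal S)=\ell$, so Lemma 4 gives $\ell\ge cn^{1+1/(2d)}$. The loss is then a power of $n$, and we have not determined its exact order.

Homogeneity cannot be dropped from Theorem 1. The following example adapts the swap probabilities used for perfect shuffling [1]. It is a discrete analogue of the singular damping of Castro and Cox [4].

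Number the states $(-,1),(+,1),\ldots,(-,n),(+,n)$ from 1 to $2n$. Let $J_r$ exchange states $r$ and $r+1$ with probability $r/(r+1)$. A transition consists of two half-steps: apply all $J_r$ with $r$ even, and then all $J_r$ with $r$ odd.

Let $f_r=(1,\ldots,1,-r,0,\ldots,0)$, with $r$ ones, and put $f_0=0$. The vectors $f_1,\ldots,f_{2n-1}$ span the signed measures of total mass zero. The half-step with the parity of $r$ sends $f_r$ to $f_{r-1}$. The other half-step sends $f_r$ to a combination of $f_r$ and $f_{r+1}$, except that it fixes $f_{2n-1}$.

An index that fails to rise at one half-step therefore falls at every later half-step, until it reaches zero. So this two-copy chain is exactly uniform after $2n$ transitions. It needs to know its distance from an end of the path, which the walks of Section 2 do not.
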